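# Learning k-DPPs: The Identity Kernel Is Hard to Beat

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-DPP models diverse sets of $k$ items through a kernel whose off-diagonal entries determine which items repel. Fitting this kernel by maximum likelihood is a non-convex problem. A diagonal kernel, which ignores similarity altogether, always comes within $k$ nats per example of the optimum. We prove that efficient algorithms can guarantee essentially nothing more. For every sufficiently large fixed $k$ and every $\delta>0$, it is NP-hard to find a kernel that improves on the identity matrix by $\delta$ nats, even when some kernel improves on it by $k-O(\log^2 k)$ nats. We also show that, unless P = NP, the best additive error achievable in polynomial time is $k-\Theta(\log k)$. For standard DPPs on sparse data, this closes the gap between the hardness result and the algorithm of Grigorescu, Juba, Wimmer and Xie, including the leading constant. The proofs combine a reduction from 2-to-1 games with an inequality for the k-DPP normalizer, which bounds what a kernel can gain on dependent pairs of items by what it loses on near-duplicates.

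## 1. Introduction

Determinantal point processes (DPPs) are a standard model for selecting diverse subsets, such as search results, summaries and recommendations. Kulesza & Taskar (2011) introduced the k-DPP, which fixes the size of the subset, and gave efficient algorithms for normalizing it and sampling from it. The model is specified by a positive semidefinite kernel that records which items are similar.

However, the kernel has to come from somewhere. Because the likelihood is not concave, Kulesza and Taskar learned weights for a fixed list of kernels, and left direct optimization of the kernel as future work. Later methods include expectation-maximization (Gillenwater et al., 2014), Bayesian inference (Affandi et al., 2014) and fixed-point iterations (Mariet & Sra, 2015), none with a guarantee relative to the best kernel. Moment methods have guarantees when the data come from a DPP (Urschel et al., 2017). Recent work studies identifiability of k-DPPs (Hino & Yano, 2026), and asks when a DPP improves on independent items (Anzai & Hino, 2026).

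Kulesza (2012) conjectured that maximum likelihood for DPPs is NP-hard. Grigorescu et al. (2022) proved this, and showed that the log-likelihood on $N$ items is hard to approximate within a factor $1-O(1/\log^9N)$. For sets of bounded size the optimal log-likelihood has magnitude $O(\log N)$, so this factor corresponds to a vanishing additive error. It leaves open that an efficient learner recovers nearly all of the benefit of modeling diversity. In the other direction, they showed that a diagonal kernel achieves the factor $1-(1+o(1))/\log N$ when every item has frequency $O(1/N)$.

We show that in the worst case an efficient learner recovers none of this benefit. Consider data in which all items are equally frequent. The identity kernel gives the uniform distribution on $k$-sets, and no kernel beats it by more than $k$ nats per example. We prove that it is NP-hard to tell whether the best kernel beats it by almost $k$ nats or by almost nothing. In the terminology of Håstad (2001), learning a k-DPP is approximation resistant. The same construction shows that the sparse-data guarantee of Grigorescu et al. is optimal.

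In Section 2 we define the problem and state the results. We construct the hard training sets in Section 3, and in Section 4 we bound the likelihood of every kernel on them. Section 5 treats standard DPPs, large sets and small sets.

## 2. Kernel learning

Let $\mathcal Y$ be a set of $N$ items. For a real symmetric matrix $X$, let $e_k(X)$ be the $k$th elementary symmetric polynomial of its eigenvalues. A *kernel* is a real positive semidefinite matrix $L$ of rank at least $k$, indexed by $\mathcal Y$. Its k-DPP is

$$\mathcal P^k_L(Y)=\frac{\det(L_Y)}{e_k(L)},\qquad |Y|=k. \tag{1}$$

We write $L_{ij}=\phi_i^\top\phi_j$, so that $e_k(L)=e_k(\sum_i\phi_i\phi_i^\top)$.

We use some basic facts about standard DPPs (Kulesza & Taskar, 2012). A DPP with marginal kernel $0\preceq K\preceq I$ contains a set $A$ with probability $\det(K_A)$. Its size is a sum of independent Bernoulli variables whose means are the eigenvalues of $K$. For $K=L(L+I)^{-1}$ it is the L-ensemble $\mathcal P_L(Y)=\det(L_Y)/\det(L+I)$. Conditioning $\mathcal P_L$ on size $k$ gives $\mathcal P_L^k$, so $\mathcal P^k_L(Y)\ge\mathcal P_L(Y)$ whenever $|Y|=k$.

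A *training set* is a list $Y_1,\dots,Y_T$ of $k$-sets, with repetitions allowed. Using natural logarithms, define

$$\ell(L)=\frac1T\sum_{t=1}^T\log\mathcal P^k_L(Y_t),\qquad \ell^*=\sup_L\ell(L). \tag{2}$$

### 2.1. The normalizer

The function $e_k(X)$ is a homogeneous polynomial of degree $k$ in the entries of $X$. Let $D$ be the symmetric multilinear form with $D(X,\dots,X)=e_k(X)$. Extracting the coefficient of $t_1\cdots t_k$ in $e_k(\sum_{i\le k} t_i\phi_i\phi_i^\top)$ gives

$$k!\,D(\phi_1\phi_1^\top,\dots,\phi_k\phi_k^\top)=\det[\phi_i^\top\phi_j]_{i,j\le k}. \tag{3}$$

Let $\Gamma$ be the convex set of positive semidefinite matrices of rank at least $k$. The polynomial $e_k$ is hyperbolic, and $\Gamma$ lies in its open hyperbolicity cone. We need three consequences. The first two are due to Gårding (1959), and the third to Bauschke et al. (2001).

**(H1)** $D$ is positive on $\Gamma^k$, and $\log e_k$ is concave on $\Gamma$.

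**(H2)** For $1\le r\le k$ and $A_1,\dots,A_{k-r},\Sigma\in\Gamma$, put

$$h(X)=\frac{D(A_1,\dots,A_{k-r},X,\dots,X)}{D(A_1,\dots,A_{k-r},\Sigma,\dots,\Sigma)}. \tag{4}$$

For every symmetric $X$ there are real numbers $\lambda_1(X)\ge\dots\ge\lambda_r(X)$ with $h(X+t\Sigma)=\prod_j(t+\lambda_j(X))$. They are positive when $X\in\Gamma$.

**(H3)** The vector $\lambda(X+X')$ is majorized by $\lambda(X)+\lambda(X')$. In particular, $\|\lambda(X+X')\|_2\le\|\lambda(X)+\lambda(X')\|_2$.

### 2.2. Frequency vs. diversity

Let $p_i$ be the fraction of examples that contain item $i$, so that $\sum_ip_i=k$. These frequencies determine $\ell^*$ to within $k$ nats. The following is the fixed-size analogue of the diagonal bound of Grigorescu et al. (2022). The same factor $k^k/k!$ appears in determinant maximization (Nikolov, 2015).

**Proposition 1.** *For every training set,*

$$\ell^*\le\sum_ip_i\log p_i\le\ell(\operatorname{diag}(p))+\log\frac{k^k}{k!}.$$

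*Proof.* Suppose $\ell(L)>-\infty$, and let $X_t=\sum_{i\in Y_t}\phi_i\phi_i^\top/p_i\in\Gamma$. Then $e_k(X_t)=\det(L_{Y_t})/\prod_{i\in Y_t}p_i$, and the average of the $X_t$ is $\sum_{i:p_i>0}\phi_i\phi_i^\top$. By (H1), the average of $\log e_k(X_t)$ is at most $\log e_k(L)$. This is the first inequality. The second follows from $e_k(\operatorname{diag}(p))\le k^k/k!$. ∎

By Stirling's formula, $\log(k^k/k!)\le k-\frac12\log(2\pi k)$.

**Definition 1.** *A training set is* **balanced** *if $p_i=k/N$ for all $i$. The* **gain** *of a kernel is $G(L)=\ell(L)-\ell(I)$, and $G^*=\ell^*-\ell(I)$.*

For balanced data, Proposition 1 gives $0\le G^*<k$. Our main result is that the two ends of this interval are hard to tell apart.

**Theorem 1.** *Fix $k\ge100$ and $\delta\in(0,1)$. Given a balanced training set, it is NP-hard to distinguish*

$$G^*\ge k-2\log^2k-9\log k-4\qquad\text{from}\qquad G^*\le\delta .$$

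The gain of a given kernel can be evaluated in polynomial time. So, unless P = NP, no efficient algorithm finds a kernel with gain above $\delta$, even under the promise that the first case holds. Since we can sample from a training set, the same applies to randomized learners that receive independent samples, unless NP = RP.

Allowing a small gain in the second case makes the gap wider.

**Theorem 2.** *Fix $k\ge40$. Given a balanced training set, it is NP-hard to distinguish*

$$G^*\ge k-7\log k-4\qquad\text{from}\qquad G^*\le\log k+\tfrac12 .$$

*Hence, unless P = NP, no polynomial-time algorithm always finds a kernel with $\ell(L)\ge\ell^*-(k-8\log k-5)$.*

With Proposition 1, this shows that the optimal additive error is $k-\Theta(\log k)$. Equivalently, the optimal approximation ratio for the likelihood per example is $e^k/k^{\Theta(1)}$. Neither theorem restricts the rank or the condition number of the kernel.

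## 3. Hard training sets

Suppose the items can be colored with $k$ colors so that most examples contain nearly every color. Then a kernel that makes items of equal color similar has gain close to $k$. The link between DPP likelihood and coloring is due to Grigorescu et al. (2022). We hide such a coloring in the solution of a game.

A *2-to-1 game* is a bipartite multigraph on vertex sets $U$ and $W$, with a map $\pi_e:[2R]\to[R]$ on each edge $e$. Every element of $[R]$ has exactly two preimages. A labeling gives each $u\in U$ a label $a_u\in[R]$ and each $w\in W$ a label $b_w\in[2R]$. It satisfies $e=(u,w)$ if $\pi_e(b_w)=a_u$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Theorem 3** (Khot et al., 2017; Dinur et al., 2018; Barak et al., 2019; Khot et al., 2023). *For every $\eta\in(0,\frac12)$ there is an $R$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

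As usual, we may assume that the graph is unweighted and regular on each side. To arrange this, round the weights to edge multiplicities, split each vertex into as many copies as its degree, and spread each edge evenly over the copies of its ends. Then scale the weights and round them to integers, preserving all degrees. Splitting preserves the value, and the roundings change it arbitrarily little.

The reduction uses long codes (Håstad, 2001) and a pairwise independent test distribution, following Austrin & Mossel (2009) and Austrin & Håstad (2013). The general hardness results of the latter two papers assume the Unique Games Conjecture. To work with 2-to-1 games we generate items in pairs. Tests on pairs of colors were used for graph coloring by Dinur et al. (2009) and Guruswami & Sinop (2013).

**Items.** Let $m=\lfloor k/2\rfloor$ and $\zeta=1/k^2$, and let $J\ge k^2$ be a constant chosen later. A *type* is a pair $x=(w,z)$ with $w\in W$ and $z\in[k]^{2R}$. An *item* is a type together with a *tag* in $[J]$. Items of the same type are *twins*. Let $\mu_u$ be the law of the type $(w,z)$ when $(u,w)$ is a uniform edge at $u$ and $z$ is uniform.

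**Colors.** Let $\Omega$ be the set of two-element subsets of $[k]$. Two independent uniform elements of $\Omega$ share exactly one color with probability $q_1=2(k-2)/\binom k2$, and share both with probability $q_2=1/\binom k2$. Define a law $\nu'$ on $\Omega^m$ by choosing one of three patterns and applying a uniform permutation of the colors:

- with probability $1-q_1-q_2$, $m$ disjoint pairs;
- with probability $q_1$, $m$ distinct pairs with one color in common;
- with probability $q_2$, $m$ equal pairs.

Any two coordinates of $\nu'$ are independent and uniform. Indeed, their joint law is invariant under permutations of the colors and gives each intersection size the correct probability. Let $\nu$ be the mixture of $\nu'$, with weight $1-\zeta$, and the uniform law on $\Omega^m$, with weight $\zeta$. Then $\nu$ is also pairwise independent, and it has full support.

**Pairs.** Given an edge $e$ and a string $\omega\in\Omega^R$, the procedure $\mathrm{Pair}(e,\omega)$ draws two strings $z,z'\in[k]^{2R}$. It treats the blocks $\pi_e^{-1}(a)=\{b,b'\}$ independently, as follows. Choose $z_b$ uniformly from $\omega(a)$. With probability $1/k$ set $z_{b'}=z_b$, and otherwise let $z_{b'}$ be the other color of $\omega(a)$. Finally, define $z'$ by

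$$\{z_b,z'_b\}=\omega(\pi_e(b))\qquad\text{for every }b\in[2R]. \tag{5}$$

If $\omega$ is uniform, then $(z_b,z_{b'})$ is uniform on $[k]^2$. Hence $z$ is uniform on $[k]^{2R}$, and so is $z'$.

---

**Algorithm 1** Drawing one example

**Input:** a game, and probabilities $\alpha_1,\dots,\alpha_k$ with $\alpha_1=1$

1. Draw $u\in U$ uniformly, and draw $x_0\sim\mu_u$.
2. Independently for each $a\in[R]$, draw $(\omega_1(a),\dots,\omega_m(a))\sim\nu$.
3. Independently for $s=1,\dots,m$:
   - draw a uniform edge $e_s=(u,w_s)$ at $u$, and let $(z,z')\leftarrow\mathrm{Pair}(e_s,\omega_s)$;
   - replace each coordinate of $z$ and of $z'$ by a uniform color, independently with probability $\zeta$;
   - set $x_s=(w_s,z)$ and $x'_s=(w_s,z')$.
4. Start with an empty list, $r=k$ and $s=1$. While $r>0$:
   - with probability $\alpha_r$, append $r$ copies of $x_0$ and leave the loop;
   - otherwise append $x_s,x'_s$, and set $r\leftarrow r-2$ and $s\leftarrow s+1$.
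5. Give the $k$ types in the list uniformly random distinct tags.

**Output:** the resulting items $y_1,\dots,y_k$, and the set $Y=\{y_1,\dots,y_k\}$

---

We use two choices of the probabilities $\alpha_r$ for $r\ge2$:

$$\alpha_r=\frac1{1+\binom r2}\quad\text{(Theorem 1)},\qquad\qquad\alpha_r=0\quad\text{(Theorem 2)}. \tag{6}$$

Apart from $u$ and the $m+1$ edges, the algorithm makes a constant number of random choices with fixed rational probabilities. We can therefore list, in polynomial time, a training set whose empirical law is exactly the law of $Y$. Each $y_i$ is uniform on the items and the $y_i$ are distinct, so this training set is balanced. We write $\mathbb E$ for expectation under Algorithm 1.

Since $N\ge k^2$, we have $N^k/(2\,k!)\le\binom Nk\le N^k/k!$. Together with $k!\le e\sqrt k\,(k/e)^k$, this gives

$$\log\frac{k!}{N^k}\le\ell(I)\le-k\log\frac Nk-k+\tfrac12\log k+2. \tag{7}$$

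### 3.1. Games of high value

**Lemma 1.** *Suppose the game has value at least $1-\eta$, where $\eta\le1/k^2$. Then some kernel $L$ satisfies*

$$\ell(L)\ge\mathbb E\log\mathcal P_L(Y)\ge-k\log\frac Nk-2\bar d\log k-2, \tag{8}$$

*where $\bar d=4+\log k$ for the first choice in (6) and $\bar d=3$ for the second.*

*Proof.* Fix an optimal labeling, and give the items of type $(w,z)$ the color $z_{b_w}$. Each color class has $N/k$ items. Define the number of *repeats* in a list to be its length minus its number of distinct colors. Let $d(Y)$ be the number of repeats in $Y$. We first show that $\mathbb E\,d(Y)\le\bar d$.

The expected number of repeats among the $2m$ colors in $\omega_1(a_u),\dots,\omega_m(a_u)$ is at most

$$q_1(m-1)+q_2(2m-2)+\zeta k=\frac{4(m-1)}k+\frac1k\le2-\frac3k .$$

By (5), these are the colors of $x_1,x_1',\dots,x_m,x_m'$, except at entries whose edge is unsatisfied or whose coordinate $b_{w_s}$ was replaced. The expected number of such entries is at most $k(\eta+\zeta)\le2/k$, and each adds at most one repeat. So this list has at most 2 repeats in expectation.

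Step 4 keeps a prefix of the list, and stopping at $r$ adds at most $r$ repeats. The expected addition is at most $\sum_r r\alpha_r$, summed over $r=k,k-2,\dots$. For the second choice in (6) this is at most 1. For the first, $r\alpha_r\le2/(r-1)$ when $r\ge2$, and the sum is at most $2+\log k$. Thus $\mathbb E\,d(Y)\le\bar d$.

Now let $B_{ij}=1$ if items $i$ and $j$ have the same color, and $B_{ij}=0$ otherwise. Take

$$L=\frac{k^2}N\left(B+k^{-2}I\right).$$

It has $k$ eigenvalues equal to $k+1/N$, and the rest equal $1/N$. Hence

$$\det(L+I)\le(k+1)^k(1+1/N)^N\le e^2k^k.$$

A color that occurs $n\ge1$ times in $Y$ contributes a factor $(n+k^{-2})k^{-2(n-1)}$ to $\det(B_Y+k^{-2}I)$. Therefore $\det(L_Y)\ge(k^2/N)^kk^{-2d(Y)}$, and (8) follows. ∎

By (7) and (8), $G^*\ge k-(2\bar d+\frac12)\log k-4$. This gives the lower bounds on $G^*$ in Theorems 1 and 2.

## 4. Games of low value

We now bound the gain of every kernel when the game has low value. Define the *reference law* by running Algorithm 1 with all the $\omega_s(a)$ independent and uniform, and write $\mathbb E_0$ for its expectation. Each $y_i$ is again uniform on the items. Given $u$, the pairs $(x_s,x_s')$ are now independent, and each of their members has law $\mu_u$.

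We first show that the likelihood cannot distinguish the training set from the reference law. We then bound the likelihood under the reference law.

### 4.1. Product tests

For a function $F$ on a product space with the uniform law, let $\mathrm{Inf}_a(F)=\frac12\mathbb E(F(\omega)-F(\tilde\omega))^2$, where $\tilde\omega$ is $\omega$ with coordinate $a$ resampled. We use the following form of the invariance principle.

**Theorem 4** (Mossel, 2010; see also Austrin & Mossel, 2009). *Let $\Omega$ be finite, and let $\nu$ be a law on $\Omega^m$ with full support and uniform, pairwise independent coordinates. For every $\varepsilon>0$ there is a $\tau>0$, independent of $R$, with the following property. If $F_1,\dots,F_m:\Omega^R\to[-1,1]$ have all influences at most $\tau$, then*

$$\Big|\mathbb E_{\nu^{\otimes R}}\prod_sF_s(\omega_s)-\prod_s\mathbb EF_s\Big|\le\varepsilon .$$

The theorem is usually stated for values in $[0,1]$. The form above follows by writing each function as twice a $[0,1]$-valued function minus one, and expanding.

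**Lemma 2.** *For every $\varepsilon>0$ there is an $\eta=\eta(k,\varepsilon)>0$ such that, if the game has value at most $\eta$, then all functions $f_1,\dots,f_k:\mathcal Y\to[-1,1]$ satisfy*

$$\Big|\mathbb E\prod_if_i(y_i)-\mathbb E_0\prod_if_i(y_i)\Big|\le\varepsilon .$$

*Proof.* Condition on the tags and on the coin flips of Step 4, which are independent of everything else. The product becomes $g_0(x_0)\prod_{s=1}^mg_s(x_s)g_s'(x_s')$ for some $[-1,1]$-valued functions of types, where unused types get the function 1. For each $u$, define

$$F_{u,s}(\omega)=\mathbb E[g_s(x_s)g'_s(x'_s)\mid u,\ \omega_s=\omega].$$

Given $u$, the two expectations we are comparing are

$$\mathbb E_{\mu_u}g_0\cdot\mathbb E_{\nu^{\otimes R}}\prod_sF_{u,s}(\omega_s)\qquad\text{and}\qquad\mathbb E_{\mu_u}g_0\cdot\prod_s\mathbb EF_{u,s}.$$

Take $\tau$ from Theorem 4 for the error $\varepsilon/2$. Call $u$ *influential* if $\mathrm{Inf}_a(F_{u,s})>\tau$ for some $a$ and $s$. It suffices to show that at most an $\varepsilon/4$ fraction of $U$ is influential.

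Let $\bar g_{s,w}(z)$ be the mean of $g_s(w,\cdot)$ after the replacements of Step 3 are applied to $z$, and define $\bar g'_{s,w}$ in the same way. The replacements multiply the degree-$j$ part of a function by $(1-\zeta)^j$. So each of these functions has total influence at most $\max_jj(1-\zeta)^{2j}\le1/\zeta$. Put

$$I_w(b)=\sum_{s=1}^m\left(\mathrm{Inf}_b(\bar g_{s,w})+\mathrm{Inf}_b(\bar g'_{s,w})\right),\qquad\text{so that}\qquad\sum_bI_w(b)\le k/\zeta .$$

Fix $u$, $s$ and $a$. Draw a uniform edge $e=(u,w)$ at $u$, a uniform $\omega$, and $(z,z')\leftarrow\mathrm{Pair}(e,\omega)$. Resample $\omega(a)$ and rerun the procedure on that block only, obtaining $(\tilde z,\tilde z')$. By Jensen's inequality, and because the functions are bounded by 1,

$$\mathrm{Inf}_a(F_{u,s})\le\mathbb E\left(\bar g_{s,w}(z)-\bar g_{s,w}(\tilde z)\right)^2+\mathbb E\left(\bar g'_{s,w}(z')-\bar g'_{s,w}(\tilde z')\right)^2 .$$

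Given $e$, the string $z$ is uniform, and $\tilde z$ is $z$ with the two coordinates in $\pi_e^{-1}(a)$ resampled. The same holds for $z'$ and $\tilde z'$. The influence of a block is at most the sum of the influences of its coordinates, so

$$\mathrm{Inf}_a(F_{u,s})\le2\,\mathbb E_{e=(u,w)}\sum_{b\in\pi_e^{-1}(a)}I_w(b). \tag{9}$$

Label each influential $u$ by a coordinate $a$ that makes it influential. Label each $w$ at random, choosing each $b$ with probability at least $\zeta I_w(b)/k$. By (9), the expected fraction of satisfied edges at an influential vertex is at least $\zeta\tau/(2k)$. So the fraction of influential vertices is at most $2k\eta/(\zeta\tau)$, and $\eta=\varepsilon\zeta\tau/(8k)$ suffices. ∎

### 4.2. Kernels

Lemma 2 concerns bounded product functions. A log-determinant is neither bounded nor a product, and the rank of the kernel may grow with $N$. We deal with this by regularizing. For a kernel $M$ and $\beta>0$, write

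$$M^{(\beta)}=M+\beta\operatorname{diag}(M).$$

Regularizing $L$ itself can change its k-DPP completely when $L$ is badly conditioned. The next lemma shows that this does not happen after a suitable change of kernel.

**Lemma 3.** *For every $\delta>0$ there is a $\beta=\beta(k,\delta)>0$, independent of $N$, with the following property. For every kernel $L$ there is a kernel $M$ such that $\mathcal P^k_{M^{(\beta)}}(Y)\ge e^{-\delta}\,\mathcal P^k_L(Y)$ for all $k$-sets $Y$.*

*Proof.* If $L$ has rank greater than $k$, choose $t>0$ so that $K=tL(tL+I)^{-1}$ has trace $k$. If $L$ has rank $k$, let $K$ be the projection onto its range. In both cases the DPP with marginal kernel $K$, conditioned on size $k$, is $\mathcal P_L^k$.

Let $c$ be the probability that this DPP has size $k$. A sum of independent Bernoulli variables with integer mean has its mode at the mean (Darroch, 1964). By Markov's inequality the size is less than $2k$ with probability at least $1/2$. Hence

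$$c\ge\frac1{4k}. \tag{10}$$

Delete each selected item independently with probability $\theta$, where $0<\theta\le1/(8k^2)$. The result is the DPP with marginal kernel $(1-\theta)K$, which is an L-ensemble $\mathcal P_M$ with $\operatorname{tr}M\le k/\theta$. For $|Y|=k$ we have $\mathcal P_M(Y)\ge(1-\theta)^kc\,\mathcal P_L^k(Y)$. Some item is deleted with probability at most $k\theta$, so the probability $c'$ of size $k$ under $\mathcal P_M$ satisfies $|c'-c|\le k\theta$. It follows that

$$\mathcal P^k_M(Y)\ge\frac{(1-\theta)^k}{1+4k^2\theta}\,\mathcal P_L^k(Y),\qquad e_k(M)=c'\det(M+I)\ge\frac1{8k}.$$

Choose $\theta$ so that the displayed ratio is at least $e^{-\delta/2}$.

Expanding along the added diagonal and applying Hadamard's inequality gives

$$\det(M_Y)\le\det(M^{(\beta)}_Y)\le\det(M_Y)+\left((1+\beta)^k-1\right)\prod_{i\in Y}M_{ii}.$$

Summing over $Y$ yields $e_k(M^{(\beta)})\le e_k(M)+((1+\beta)^k-1)(k/\theta)^k$. For $\beta$ small in terms of $k$ and $\delta$, this is at most $e^{\delta/2}e_k(M)$. ∎

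**Lemma 4.** *For all $\beta,\delta>0$ there is an $\eta=\eta(k,\beta,\delta)>0$ such that, if the game has value at most $\eta$, then every kernel $M$ with positive diagonal satisfies*

$$\left|\mathbb E\log\det(M^{(\beta)}_Y)-\mathbb E_0\log\det(M^{(\beta)}_Y)\right|\le\delta .$$

*Proof.* Write $M_{yy'}=\sqrt{M_{yy}M_{y'y'}}\;\psi_y^\top\psi_{y'}$ with unit vectors $\psi_y$. Let $C$ be the Gram matrix of $\psi_{y_1},\dots,\psi_{y_k}$. Then

$$\log\det(M_Y^{(\beta)})=\sum_i\log M_{y_iy_i}+\log\det(C+\beta I).$$

The sum has the same mean under both laws, since every $y_i$ is uniform.

The last term is continuous on the compact set of $k\times k$ correlation matrices. By the Stone–Weierstrass theorem, it is uniformly within $\delta/3$ of a polynomial in the variables $S_{ij}=\frac2\pi\arcsin C_{ij}$. This polynomial depends only on $k$, $\beta$ and $\delta$.

For a standard Gaussian vector $\gamma$, the arcsine formula gives

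$$S_{ij}=\mathbb E_\gamma\left[\operatorname{sign}(\gamma^\top\psi_{y_i})\operatorname{sign}(\gamma^\top\psi_{y_j})\right].$$

Use an independent Gaussian vector for each factor of a monomial. This writes the monomial as an average of products $\prod_if_i(y_i)$ with $|f_i|\le1$. By Lemma 2, its means under the two laws differ by at most $\varepsilon$. Now choose $\varepsilon$ so that $\varepsilon$ times the sum of the absolute coefficients of the polynomial is at most $\delta/3$. ∎

### 4.3. Pairs vs. twins

Under the reference law the two members of a pair are still strongly dependent, and a kernel may exploit this without solving the game. The twins in Step 4 cancel that advantage, through the following inequality.

Let $r\ge2$ and let $h$ be as in (4). Define

$$h_2(X,X')=\frac{D(A_1,\dots,A_{k-r},X,X',\Sigma,\dots,\Sigma)}{D(A_1,\dots,A_{k-r},\Sigma,\dots,\Sigma)} .$$

**Lemma 5.** *Let $X$ and $X'$ be random elements of $\Gamma$ with the same finitely supported law and with mean $\Sigma$. They may be arbitrarily dependent. Then*

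$$\mathbb E\log h_2(X,X')\le\log\frac r{r-1} \tag{11}$$

*and*

$$\binom r2\,\mathbb E\log h_2(X,X')+\mathbb E\log h(X)\le0 . \tag{12}$$

*Proof.* Let $\sigma(X)=\sum_j\lambda_j(X)$. The coefficient of $t^{r-1}$ in (H2) shows that $\sigma$ is linear, with $\sigma(\Sigma)=r$. The coefficient of $t^{r-2}$ gives

$$r(r-1)\,h_2(X,X)=\sigma(X)^2-\|\lambda(X)\|_2^2.$$

So $\|\lambda(X)\|_2^2$ is a quadratic form in $X$. Writing $\langle\cdot,\cdot\rangle$ for its symmetric bilinear form, we have

$$r(r-1)\,h_2(X,X')=\sigma(X)\sigma(X')-\langle X,X'\rangle. \tag{13}$$

Apply (H3) to $X$ and $-X'$, and note that $\lambda_j(-X')=-\lambda_{r+1-j}(X')$. Squaring and expanding both sides gives

$$\langle X,X'\rangle\ge\sum_j\lambda_j(X)\,\lambda_{r+1-j}(X'). \tag{14}$$

Now normalize by setting $Z=rX/\sigma(X)$ and $Z'=rX'/\sigma(X')$. Since $\mathbb E\sigma(X)=r$, Jensen's inequality gives $\mathbb E\log(\sigma(X)/r)\le0$. By homogeneity,

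$$\mathbb E\log h_2(X,X')\le\mathbb E\log h_2(Z,Z'),\qquad\mathbb E\log h(X)\le\mathbb E\log h(Z). \tag{15}$$

Equation (13) becomes

$$h_2(Z,Z')=1+\frac{r-\langle Z,Z'\rangle}{r(r-1)} .$$

Every term on the right of (14) is positive, so $h_2(Z,Z')\le r/(r-1)$. This proves (11).

Applying $t\ge1+\log t$ to each term of (14) gives $\langle Z,Z'\rangle\ge r+\log h(Z)+\log h(Z')$. Therefore

$$\log h_2(Z,Z')\le h_2(Z,Z')-1\le-\frac{\log h(Z)+\log h(Z')}{r(r-1)} .$$

Taking expectations and using (15) proves (12). ∎

**Lemma 6.** *Let $\delta>0$ and suppose $1-k^2/J\ge e^{-\delta}$. Every positive definite kernel $L$ satisfies*

$$\mathbb E_0\log\mathcal P^k_L(Y)\le\ell(I)+\Delta+\delta,$$

*where $\Delta=0$ for the first choice in (6) and $\Delta=\log k$ for the second.*

*Proof.* For a type $x$ and a vertex $u$, put

$$A_x=\frac1J\sum_{j=1}^J\phi_{(x,j)}\phi_{(x,j)}^\top,\qquad\Sigma_u=\mathbb E_{x\sim\mu_u}A_x .$$

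The feature vectors are linearly independent and $J\ge k$, so these matrices lie in $\Gamma$.

Let $v_1,\dots,v_k$ be the list of types built in Step 4, and condition on it. If the tags were independent, then by (3) the Gram determinant of the $k$ items would have mean $k!\,D(A_{v_1},\dots,A_{v_k})$. Gram determinants are nonnegative, and independent tags are distinct with probability at least $e^{-\delta}$. So Jensen's inequality over the tags gives

$$\mathbb E_0\log\det(L_Y)\le\delta+\log k!+\mathbb E_0\log D(A_{v_1},\dots,A_{v_k}). \tag{16}$$

Now fix $u$, and reveal the list as Step 4 builds it. When $r$ positions remain, define the potential

$$\Phi=\log D(A_{v_1},\dots,A_{v_{k-r}},\Sigma_u,\dots,\Sigma_u).$$

It starts at $\log e_k(\Sigma_u)$ and ends at $\log D(A_{v_1},\dots,A_{v_k})$.

Let $h$ and $h_2$ be defined by the matrices already placed and by $\Sigma=\Sigma_u$. The next pair and the type $x_0$ are independent of what has been revealed, and each of the three types has law $\mu_u$. With $X=A_{x_s}$ and $X'=A_{x'_s}$, the expected increase of $\Phi$ for $r\ge2$ is therefore

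$$(1-\alpha_r)\,\mathbb E\log h_2(X,X')+\alpha_r\,\mathbb E\log h(X).$$

For the first choice in (6) we have $1-\alpha_r=\binom r2\alpha_r$, so this is at most zero by (12). For the second it is at most $\log\frac r{r-1}$ by (11), and these bounds sum to at most $\log k$. When $r=1$, the function $h$ is linear and $h(A_{x_0})$ has mean 1, so the expected increase is at most zero.

Averaging over $u$ and using (H1), we obtain

$$\mathbb E_0\log D(A_{v_1},\dots,A_{v_k})\le\Delta+\mathbb E_u\log e_k(\Sigma_u)\le\Delta+\log e_k(\mathbb E_u\Sigma_u).$$

The game is regular, so $\mathbb E_u\Sigma_u=\frac1N\sum_y\phi_y\phi_y^\top$, and the last term equals $\log e_k(L)-k\log N$. Substituting into (16) and using the lower bound in (7) finishes the proof. ∎

### 4.4. Proof of Theorems 1 and 2

Fix $k$ and $\delta$, taking $\delta=1/2$ for Theorem 2. Apply Lemmas 3, 4 and 6 with $\delta/3$ in place of $\delta$. This determines $\beta$, then $\eta\le1/k^2$, and also $J$. None of these depends on $R$, so we may now take $R$ from Theorem 3 and build the training set of Section 3.

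If the game has value at least $1-\eta$, Section 3.1 gives the required lower bound on $G^*$.

Suppose the game has value at most $\eta$, and let $L$ be any kernel with $\ell(L)>-\infty$. Take $M$ from Lemma 3. Every item occurs in some example, and every example has positive probability under $\mathcal P^k_{M^{(\beta)}}$. So $M$ has positive diagonal and $M^{(\beta)}$ is positive definite. Lemmas 3, 4 and 6 give, in turn,

$$\ell(L)\le\ell(M^{(\beta)})+\frac\delta3\le\mathbb E_0\log\mathcal P^k_{M^{(\beta)}}(Y)+\frac{2\delta}3\le\ell(I)+\Delta+\delta .$$

Hence $G^*\le\Delta+\delta$, which is the required upper bound in both theorems. ∎

## 5. Extensions

### 5.1. Standard DPPs

Let $\ell^*_{\rm DPP}$ be the best average log-likelihood of a standard DPP. Every DPP is a limit of L-ensembles, so $\ell^*_{\rm DPP}\le\ell^*$ on any training set of $k$-sets. By (10), we also have $\ell^*\le\ell^*_{\rm DPP}+\log(4k)$.

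**Corollary 1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the optimal negative log-likelihood of a DPP within a factor*

$$1+\frac{1-\varepsilon}{\log N},$$

*even when every item has frequency $O(1/N)$.*

*Proof.* Use the instances of Theorem 2 for a large constant $k$. By (7) and (8), the two cases satisfy

$$-\ell^*_{\rm DPP}\le k\log\frac Nk+6\log k+2\qquad\text{and}\qquad-\ell^*_{\rm DPP}\ge k\log\frac Nk+k-2\log k-3, \tag{17}$$

respectively. For large $k$, the first bound is at most $k\log N$, and the two bounds differ by more than $(1-\varepsilon)k$. ∎

On such data the diagonal algorithm of Grigorescu et al. (2022) achieves the factor $1+(1+o(1))/\log N$. It is therefore optimal, including the constant.

### 5.2. Large sets

The hardness persists when the examples are almost as large as the ground set.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$. Unless NP $\subseteq$ BPP, no polynomial-time algorithm finds a kernel with $\ell(L)\ge\ell^*-(1-\varepsilon)k$ on all training sets with $k\ge N^{1-\varepsilon}$.*

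*Proof.* Take an instance of Theorem 2 with $N_0$ items and constant set size $k_0$. Choose $k_0$ so large that the bounds in (17) differ by at least $(1-\varepsilon/2)k_0$. Make $n=\lceil N_0^{1/\varepsilon}\rceil$ disjoint copies, and let $Q$ be the law of the union of independent examples, one from each copy. Then $N=nN_0$ and $k=nk_0\ge N^{1-\varepsilon}$.

The best expected log-likelihood of a DPP under $Q$ is $n$ times the optimum for one copy. Block diagonal kernels attain this value. For the converse, apply the chain rule over the copies. A DPP restricted to one copy and conditioned on the earlier copies is again a DPP, and under $Q$ the current copy is independent of the earlier ones.

It remains to replace $Q$ by polynomially many samples. Resampling each item by a fair coin with probability $1/N$ turns a marginal kernel $K$ into $(1-1/N)K+I/(2N)$, and lowers no probability by more than a factor 4. For kernels of this form, the probability of each set is at least $(2N)^{-N}$ and equals $|\det(K-I_{\mathcal Y\setminus Y})|$. So a net of $\exp(\mathrm{poly}(N))$ such kernels approximates all their log-probabilities within 1. By Hoeffding's inequality and a union bound, $\mathrm{poly}(N)$ samples preserve the optimum within $O(1)$ with high probability.

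Passing from DPPs to k-DPPs changes the optimum by at most $\log(4k)$. The remaining gap is $(1-\varepsilon/2)k-O(\log k)$, which exceeds $(1-\varepsilon)k$ for large instances. ∎

### 5.3. Small sets

Our unconditional bounds say nothing about the small values of $k$ that are common in search. The Unique Games Conjecture (Khot, 2002) covers these. It asserts Theorem 3 for games in which every $\pi_e$ is a bijection of $[R]$.

**Theorem 5.** *Assume the Unique Games Conjecture. For every $k\ge3$ there is a $c_k>0$ such that, for every $\delta\in(0,c_k)$, it is NP-hard to distinguish $G^*\ge c_k$ from $G^*\le\delta$ on balanced training sets.*

*Proof.* We generate single items in place of pairs. Take $\Omega=[k]$ and $m=k$. Let $\nu'$ be a uniform permutation of $[k]$ with probability $1-1/k$, and a uniform constant sequence otherwise. This law is pairwise independent, and we form $\nu$ from it as before. In Step 3, let $x_s=(w_s,\omega_s\circ\pi_{e_s})$, with each coordinate replaced with probability $\zeta$. In Step 4, use the list $x_1,\dots,x_k$.

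For games of low value, Lemma 2 holds by the same proof, with blocks of size one and without the functions $g_0$ and $g_s'$. Lemmas 3 and 4 are unchanged. In Lemma 6 we reveal one type at a time. Each step multiplies $e^\Phi$ by a variable of conditional mean 1, so $\Delta=0$. As in Section 4.4, we obtain $G^*\le\delta$.

For games of high value, define $B$ as in Lemma 1 and take $L=I+\rho(B-I)$ for a small $\rho>0$. If $Y$ has $n_2$ monochromatic pairs and $n_3$ monochromatic triples, then

$$\det(L_Y)=1-\rho^2n_2+2\rho^3n_3+O_k(\rho^4).$$

The gain is $\mathbb E\log\det(L_Y)$ minus the logarithm of the mean of $\det(L_Y)$ over uniform $k$-sets.

Let $\eta\to0$ and $J\to\infty$. The colors of a uniform $k$-set become independent. The colors of an example become pairwise independent, and three of them agree with probability $k^{-2}+(1-\zeta)^4(k^{-1}-k^{-2})$. The terms in $\rho^2$ therefore cancel, and the gain tends, uniformly over games, to

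$$2\rho^3\binom k3(1-\zeta)^4\left(\frac1k-\frac1{k^2}\right)+O_k(\rho^4).$$

Fix $\rho$ so that this limit is positive, and let $c_k$ be half of it. Taking $\eta$ small enough and $J$ large enough completes the proof. ∎

## 6. Conclusion

We determined how well the kernel of a k-DPP can be fitted in polynomial time. Counting item frequencies comes within $k-\Theta(\log k)$ nats of the maximum likelihood, and unless P = NP no algorithm improves on this by more than $O(\log k)$ in the worst case. For large $k$, even a fixed small improvement over the identity kernel is hard to find when an almost maximal improvement exists. Guarantees for learning a general kernel must therefore make assumptions about the data, or restrict the family of kernels, as the experts method of Kulesza & Taskar (2011) does.

Our training sets are not samples from a k-DPP, so these results do not settle learning in the well-specified case. It also remains open to prove Theorem 5 unconditionally for small $k$, and to reduce the $\log^2k$ term in Theorem 1 to $\log k$.
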